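# Sharp oracle inequalities for cross-validation type procedures, in expectation and in deviation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, the worst-case remainder in the oracle inequality of Lecué and Mitchell for the modified cross-validation procedure (mCV) and its averaged version (amCV). The result covers any Orlicz tail condition, any margin parameter and any number of folds. For $p$ estimators, test sets of size $m$, sub-exponential excess losses and margin parameter one, the known remainder $(\log m)(\log p)/m$ becomes $(\Lambda/\log\Lambda)(\log p)/m$, where $\Lambda$ is of order $\min\{p,\log(m/\log p)\}$. This order is attained in least-squares density estimation. We also prove optimal deviation bounds. The amCV procedure satisfies an oracle inequality with high probability, at no cost in the number of splits. The $V$-fold mCV procedure necessarily loses a factor $\min\{V,1/\delta\}$ at confidence level $1-\delta$.

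**AMS subject classifications:** Primary 62G99; secondary 60E15.
**Keywords and phrases:** Cross-validation, oracle inequality, margin condition, Orlicz norm, lower bound.

## 1. Introduction

Cross-validation is the usual way of choosing among estimators about which little is known (cf. the survey [2]). Its cost is measured by the remainder of an oracle inequality. In this paper, we find the exact order of this remainder when the estimators are arbitrary and the loss is unbounded.

Let $D^{(n)}=(Z_1,\dots,Z_n)$ be i.i.d. with law $\pi$ on a space $\mathcal Z$, and let $Q:\mathcal Z\times\mathcal F\to\mathbb R$ be a contrast. Suppose that the risk $R(f)=\mathbb EQ(Z_1,f)$ has a minimizer $f^*$ in $\mathcal F$. The excess loss and the excess risk of $f$ are
$$L_f=Q(\cdot,f)-Q(\cdot,f^*),\qquad \mathcal E(f)=R(f)-R(f^*).$$
We are given statistics $\hat f_1,\dots,\hat f_p$. They are trained on $n-m$ observations and tested on the other $m$. The best expected excess risk among them is
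$$B=\min_{j\le p}\mathbb E\,\mathcal E\big(\hat f_j(D^{(n-m)})\big).$$

Lecué and Mitchell [12, Theorem 2.4] consider two procedures $\bar f$, called mCV and amCV. Under a $\psi_1$ bound on the excess losses and a margin condition with parameter $\kappa\ge1$, they prove that for every $a>0$,
$$\mathbb E\,\mathcal E(\bar f)\le(1+a)B+C\left[\Big(\frac{\log p}{m}\Big)^{\frac{\kappa}{2\kappa-1}}\vee\frac{\log m\,\log p}{m}\right].\tag{1.1}$$
(Their $n_C$ is our $m$.) They give no lower bound, and their Remark 2.5 leaves open the corresponding bound with high probability. We improve (1.1), for the same procedures, in three ways.

**The remainder.** Under the assumptions of [12] with $\kappa=1$, the remainder can be replaced by
$$\frac{\log(ep)}{m}\cdot\frac{\Lambda}{\log\Lambda},\qquad \Lambda=\min\Big\{ep,\ e\vee\log\frac{m}{\log(ep)}\Big\}.\tag{1.2}$$
This gains a factor of order $\log m$ for bounded $p$, and at least $\log\log m$ for every $p$ with $\log(ep)\le m$. For $\kappa>1$ the second term of (1.1) disappears. Both statements are instances of one formula, valid for any Orlicz norm and also with no tail assumption.

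**Deviations.** For amCV, the same remainder with $p/\delta$ in place of $p$ holds with probability $1-\delta$, the oracle risk being averaged over the splits. For mCV this is false, and we find the bound that replaces it.

**Optimality.** Each of these bounds is attained, up to absolute constants, for every number of folds. In particular, the factor $\Lambda/\log\Lambda$ in (1.2) is necessary.

Oracle inequalities in expectation for cross-validation go back to [5] and [17]. The remainder $(\log p)/m$ in [17] requires Bernstein's moment condition, which ties all moments to the variance and does not follow from the assumptions of [12]. Polynomial tails are treated in [17] and, for one split, in [14]. Feng and Simon [6] extend the results of [12] on continuous families, in expectation and keeping the factor $\log m$. A different procedure, aggregated hold-out, is studied in [13]. Deviation bounds for the cross-validation estimate of the risk, with bounded losses, can be found in [1] and its references.

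Several of our tools have earlier sources. The use of convexity to pass from one split to many appears in [3, 17, 12]. Our inequality for one split uses truncation in the manner of Fuk and Nagaev [7]. Its closest relative is the Bennett-type inequality of Kroshnin and Suvorikova [10] for $\psi_\alpha$ tails, which refines [9] and already displays a ratio $\log/\log\log$ for a single sum. We need in addition general Young functions, and the regime where one observation dominates, which is responsible for the term $ep$ in (1.2).

Our lower bounds develop the parity learners of [8]. Lower bounds on the error of $V$-fold risk estimation are proved in [16] and [4]. In particular, Du, Liu, Li and Guo [4] use learners that make the same error in every fold containing exactly one member of a group of observations. We use this mechanism to produce rare, large errors and to bound the risk of the selected estimator at finite sample sizes.

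Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 works out particular cases. The proofs are in Section 5.

## 2. Procedures and oracle inequalities

### 2.1. The mCV and amCV procedures

Let $J_1,\dots,J_N$ be deterministic subsets of $\{1,\dots,n\}$ of size $m$. Put $D_k=(Z_i)_{i\notin J_k}$ and $\hat f_{jk}=\hat f_j(D_k)$. Let $\hat\jmath$ be the smallest minimizer of the cross-validation criterion
$$\mathrm{CV}(j)=\frac1N\sum_{k=1}^N\frac1m\sum_{i\in J_k}Q(Z_i,\hat f_{jk}).$$
In the *$V$-fold scheme*, $N=V\ge2$, $n=Vm$, and the $J_k$ are consecutive disjoint blocks. As in [12], there are two setups.

1. The class $\mathcal F$ and the risk $R$ are convex, the splits are arbitrary, and $\bar f_{amCV}=N^{-1}\sum_k\hat f_{\hat\jmath k}$.
2. The statistics are exchangeable (invariant under permutations of their data), the scheme is $V$-fold, and $\bar f_{mCV}=\hat f_{\hat\jmath V}=\hat f_{\hat\jmath}(D^{(n-m)})$.

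A statement about either procedure is always understood in its own setup. We write
$$\bar{\mathcal E}_j=\frac1N\sum_{k=1}^N\mathcal E(\hat f_{jk}),\qquad \widehat B=\min_{j\le p}\bar{\mathcal E}_j,$$
so that $\mathbb E\widehat B\le B$.

### 2.2. Assumptions

By a Young function we mean a convex increasing bijection $\psi$ of $[0,\infty)$. We set $\|\xi\|_\psi=\inf\{C>0:\mathbb E\psi(|\xi|/C)\le1\}$ and $\psi_1(u)=e^u-1$. The assumption of [12] is the following.

**(A)** *For every $j$ and every data set $D$, the function $f=\hat f_j(D)$ satisfies $\|L_f\|_{\psi_1}\le K_0$ and $\|L_f\|_{L_2}\le K_1\mathcal E(f)^{1/(2\kappa)}$.*

All norms are taken under $\pi$. We work with a more general assumption, in which $\psi$ is any Young function, $K_0\in(0,\infty]$, $K_1>0$ and $\kappa\ge1$.

**(A$_\psi$)** *For every $j$ and almost every $D$ of size $n-m$, the function $f=\hat f_j(D)$ has an integrable excess loss, and*
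$$\|L_f-\mathcal E(f)\|_\psi\le K_0,\qquad \operatorname{Var}_\pi(L_f)\le K_1^2\,\mathcal E(f)^{1/\kappa}.$$

The value $K_0=\infty$ means that there is no tail condition. By Jensen's inequality, (A) implies (A$_{\psi_1}$) with $2K_0$ in place of $K_0$.

### 2.3. The remainder

**Definition 2.1.** Let $\beta=\kappa/(2\kappa-1)$. For $a\in(0,1]$ and $x\ge1$, put $K_a'=K_1^2a^{-1/\kappa}$ and
$$\rho_a(x)=\Big(\frac{K_a'x}{m}\Big)^{\beta}\vee\max_{1\le s\le x}\min\left\{\Big(\frac{K_a'\,s\,e^{x/s}}{m}\Big)^{\beta},\ \frac{K_0s}{m}\,\psi^{-1}\Big(\frac{m\,e^{x/s}}{s}\Big)\right\}.\tag{2.1}$$

The first term accounts for Gaussian fluctuations of the criterion. The second accounts for about $s$ exceptional observations, which occur together with probability about $e^{-x}$ and are as large as both conditions in (A$_\psi$) allow. The variable $s$ is real.

We note that
$$\rho_a(x+1)\le2e\,\rho_a(x).\tag{2.2}$$
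Indeed, for $s'\in[1,x+1]$ and $s=s'\wedge x$, we have $s\le s'\le2s$ and $(x+1)/s'\le x/s+1$. It remains to use $\beta\le 1$ and the concavity of $\psi^{-1}$.

### 2.4. Oracle inequalities in expectation and in deviation

All our upper bounds come from the following lemma, which needs neither convexity nor exchangeability.

**Lemma 2.2.** *Under (A$_\psi$), for all $a\in(0,1]$ and $x\ge1$,*
$$\mathbb E\Big(\bar{\mathcal E}_{\hat\jmath}-(1+a)\widehat B-144\,\rho_a(x)\Big)_+\le144\,p\,e^{-x}\rho_a(x).$$

**Theorem 2.3.** *Assume (A$_\psi$), and let $a,\delta\in(0,1]$.*

1. *For $\bar f=\bar f_{amCV}$ and for $\bar f=\bar f_{mCV}$,*
$$\mathbb E\,\mathcal E(\bar f)\le(1+a)B+200\,\rho_a\big(\log(ep)\big).\tag{2.3}$$
2. *With probability at least $1-\delta$,*
$$\mathcal E(\bar f_{amCV})\le(1+a)\widehat B+200\,\rho_a\Big(\log\frac{ep}{\delta}\Big).\tag{2.4}$$
3. *Let $M=\min\{V,1/\delta\}$. With probability at least $1-\delta$,*
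$$\mathcal E(\bar f_{mCV})\le M\left[4\widehat B+288\,\rho_1\Big(\log\frac{ep}{M\delta}\Big)\right].\tag{2.5}$$

**Remark 2.4.** One cannot replace $\widehat B$ by $B$ in (2.4), even for $p=1$, because the risk of an arbitrary statistic need not concentrate. A deterministic benchmark is nevertheless available. By convexity and Markov's inequality, with probability at least $1-\delta$,
$$\widehat B\le\min_j\inf_{u\ge0}\Big\{u+\delta^{-1}\,\mathbb E\big(\mathcal E(\hat f_{j1})-u\big)_+\Big\}.$$

**Remark 2.5.** The proofs of (2.3) and (2.4) apply to any estimator whose excess risk is at most $\bar{\mathcal E}_{\hat\jmath}$. By [12, Section 2.5], this includes ordinary $V$-fold cross-validation, retrained on all the data, under the convexity assumptions of [12, Theorem 2.7].

The next example shows that (2.4) fails for mCV, whatever the number of folds.

**Example 2.6.** Let $\pi$ be uniform on $\mathbb T=\mathbb R/\mathbb Z$. Let $\mathcal F$ consist of the constants in $[0,1]$, with $Q(z,f)=f$. Take $\hat f_1\equiv b\in(1/V,1)$, and let $\hat f_2(D)$ be the indicator that the sum of the points of $D$ lies in the arc $[0,1/V)$. Then (A) holds with $K_0=2$ and $K_1=\kappa=1$.

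By Lemma 5.2 below, $\hat f_{21},\dots,\hat f_{2V}$ are independent Bernoulli variables with mean $1/V$. With probability at least $1/(eV)$, only the last of them equals one. In that case $\hat\jmath=2$ and
$$\mathcal E(\bar f_{mCV})=1=V\widehat B,$$
however large $m$ is.

## 3. Lower bounds

We call a pair $(a,x)$ *admissible* if
$$x\le m\qquad\text{and}\qquad K_1\big(\rho_a(x)/a\big)^{1/(2\kappa)}\le K_0\,\psi^{-1}(1).$$
For fixed $a,K_0,K_1,\kappa$ and $\psi$, the second condition only asks the remainder to be below a constant.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Consider the $V$-fold scheme with any $V\ge2$ and $m\ge1$. Let $p\ge2$ and $a,\delta\in(0,1]$, and let $\psi,K_0,K_1,\kappa$ be arbitrary. In each case below, there are a problem with a linear risk and $p$ exchangeable statistics satisfying (A$_\psi$) for which the conclusion holds.*

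1. *Let $x=\log(ep/\delta)$, and suppose that $(a,x)$ is admissible. Then $\widehat B=B$, and both procedures satisfy*
$$\mathbb P\big(\mathcal E(\bar f)\ge(1+a)B+c\,\rho_a(x)\big)\ge c\,\delta.$$
*If $\delta=1$, they also satisfy*
$$\mathbb E\,\mathcal E(\bar f)\ge(1+a)B+c\,\rho_a\big(\log(ep)\big).$$
2. *Let $b\ge0$, $M=\min\{V,1/\delta\}$ and $x=\log(ep/(M\delta))$, and suppose that $(1,x)$ is admissible. Then one statistic has excess risk $b$ on every data set, so that $\widehat B\le b$, and*
$$\mathbb P\big(\mathcal E(\bar f_{mCV})\ge c\,M\,[\,b+\rho_1(x)\,]\big)\ge c\,\delta.$$

By (2.2), replacing $\delta$ by $c\delta$ changes the remainders by at most an absolute factor. So the three parts of Theorem 2.3 are optimal in their joint dependence on all parameters.

These lower bounds concern selection by the cross-validation criterion. They make no claim about other criteria, such as the median-of-means criterion of [11].

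## 4. Applications

### 4.1. Sub-exponential excess losses

We return to Assumption (A). For $1\le x\le m$, define
$$\Lambda(x)=\min\Big\{e^x,\ e\vee\log\frac mx\Big\},\qquad r_\kappa(x)=\begin{cases}\dfrac xm\cdot\dfrac{\Lambda(x)}{\log\Lambda(x)}&\text{if }\kappa=1,\\[3mm] (x/m)^{\kappa/(2\kappa-1)}&\text{if }\kappa>1.\end{cases}$$

**Corollary 4.1.** *There are constants $C,c'>0$, depending only on $a,K_0,K_1,\kappa$, such that the following holds.*

1. *Under (A), Theorem 2.3 holds with $C\,r_\kappa(x)$ in place of $\rho_a(x)$, whenever the argument $x$ is at most $m$. For $\kappa=1$ one can take $C=(K_1^2/a)\vee4K_0$.*
2. *If $x\le c'm$, the conclusions of part 1 of Theorem 3.1 hold with $c'r_\kappa(x)$ in place of $c\rho_a(x)$, for statistics satisfying (A).*

The choice $x=\log(ep)$ gives (1.2). For $\kappa=1$, the worst-case remainder is therefore of order $p/m$ until $p$ reaches the order of $\log m$. Only after that does it grow logarithmically in $p$.

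### 4.2. Least-squares density estimation

The factor $\Lambda/\log\Lambda$ also appears with a standard contrast. Let $\mathcal F$ be the set of bounded densities with respect to a reference probability measure, and let $Q(z,f)=\int f^2-2f(z)$. Then $\mathcal E(f)=\|f-f^*\|_{L_2}^2$.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds. Let $V\ge2$, $p\ge2$, $\delta\in(0,1]$ and $x=\log(ep/\delta)\le m$. There is a density estimation problem with $f^*\equiv1$, and $p$ exchangeable density estimators satisfying (A) with $K_0=2$, $K_1=\sqrt5$, $\kappa=1$, such that $\hat f_1\equiv f^*$ and both $V$-fold procedures satisfy*
$$\mathbb P\big(\|\bar f-f^*\|_{L_2}^2\ge c\,r_1(x)\big)\ge c\,\delta.$$

With $\delta=1$, this shows that (1.2) is attained in expectation even when the true density is one of the candidates.

### 4.3. Weaker tail conditions

The function $s\mapsto se^{x/s}$ decreases on $[1,x]$. Hence, under the margin condition alone ($K_0=\infty$),
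$$\rho_a\Big(\log\frac{ep}\delta\Big)=\Big(\frac{K_a'\,e\,p}{\delta m}\Big)^{\kappa/(2\kappa-1)}.$$
For bounded $p$, both the $\psi_1$ assumption and the factor $\log m$ can thus be removed from (1.1).

Now let $\psi(u)=u^d$ with $d\ge1$. For $1\le s\le x$ we have $s\le de^{(s-1)/d}$ and $s-1\le x-x/s$, so $se^{x/(ds)}\le de^{x/d}$. The maximum in (2.1) is then within a factor $d$ of its value at $s=1$. Up to this factor, the exact remainder is
$$\Big(\frac{K_a'\log(ep/\delta)}{m}\Big)^\beta\vee\min\left\{\Big(\frac{K_a'\,e\,p}{\delta m}\Big)^\beta,\ \frac{K_0}{m}\Big(\frac{e\,p\,m}{\delta}\Big)^{1/d}\right\}.$$

## 5. Proofs

### 5.1. Preliminaries

For $\sigma>0$ and $x\ge1$, put
$$\Delta(\sigma,x)=\sigma\sqrt{\frac xm}\vee\max_{1\le s\le x}\min\left\{\sigma\sqrt{\frac{se^{x/s}}m},\ \frac{K_0s}{m}\psi^{-1}\Big(\frac{me^{x/s}}s\Big)\right\}.$$
The remainder is a fixed point of this function:
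$$t=\rho_a(x),\quad\sigma^2=K_1^2(t/a)^{1/\kappa}\quad\Longrightarrow\quad t=\Delta(\sigma,x).\tag{5.1}$$
Indeed, $\sigma^2=K_a't^{1/\kappa}$ and $1/\beta=2-1/\kappa$. So for every $y>0$, the numbers $t-(K_a'y)^\beta$ and $t-\sigma\sqrt y$ have the same sign. Each term of $\Delta(\sigma,x)$ therefore compares with $t$ exactly as the corresponding term of (2.1) does.

In the next proposition, it matters that the right-hand side does not depend on $\lambda$.

**Proposition 5.1.** *Let $\lambda\ge1$ and $t=\Delta(\sigma,x)$. Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. and centered, with $\mathbb E\xi^2\le\lambda\sigma^2$ and $\|\xi\|_\psi\le K_0$. Then the mean $\bar\xi$ of $\xi_1,\dots,\xi_m$ satisfies*
$$\mathbb E(\bar\xi-4\lambda t)_+\le2te^{-x}.$$

*Proof.* Let $H(u)=(u^2/\sigma^2)\vee\psi(u/K_0)$ for $u\ge0$. Then $\mathbb EH(|\xi|)\le\lambda+1\le2\lambda$. The definition of $t$ gives
$$\sigma^2x\le mt^2,\qquad H(mt/s)\ge\frac ms\,e^{x/s}\quad\text{for }1\le s\le x.\tag{5.2}$$
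Taking $s=1$, we have either $\sigma^2\le mt^2e^{-x}$ or $\psi(mt/K_0)\ge me^x$.

In the first case, the inequality $(y-u)_+\le y^2/(4u)$ gives
$$\mathbb E(\bar\xi-4\lambda t)_+\le\frac{\lambda\sigma^2/m}{16\lambda t}\le te^{-x}.$$

Assume the second case. Since $\psi(u)/u$ is nondecreasing,
$$\mathbb E(\xi-mt)_+\le\frac{mt\;\mathbb E\psi(|\xi|/K_0)}{\psi(mt/K_0)}\le te^{-x}.\tag{5.3}$$
Put $\eta=\xi\wedge mt$ and $\theta=x/(mt)$. If $\theta\eta\le1$, then $e^{\theta\eta}\le1+\theta\eta+\theta^2\eta^2$. Otherwise $\eta=mt/s$ for some $s\in[1,x)$, and (5.2) gives $e^{\theta\eta}=e^{x/s}\le(s/m)H(\eta)$. In both situations,
$$e^{\theta\eta}\le1+\theta\eta+\theta^2\eta^2+\frac xmH(|\xi|).$$
We have $\mathbb E\eta\le0$, and $\theta^2\mathbb E\eta^2\le\lambda x/m$ by (5.2). Hence $\mathbb Ee^{\theta\eta}\le e^{3\lambda x/m}$.

The mean $\bar\eta$ of the variables $\xi_i\wedge mt$ thus satisfies $\mathbb Ee^{x\bar\eta/t}\le e^{3\lambda x}$. Using $y_+\le(t/x)e^{xy/t}$, we get
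$$\mathbb E(\bar\eta-4\lambda t)_+\le\frac tx\,e^{-\lambda x}\le te^{-x}.$$
Since $\bar\xi=\bar\eta+m^{-1}\sum_i(\xi_i-mt)_+$, adding (5.3) completes the proof. □

**Lemma 5.2.** *In the $V$-fold scheme, let $U_1,\dots,U_n$ be independent and uniform on $\mathbb T$. Then the sums $T_k=\sum_{i\notin J_k}U_i$, $k\le V$, are independent and uniform on $\mathbb T$.*

*Proof.* Let $w\in\mathbb Z^V$. For $i\in J_l$, the coefficient of $U_i$ in $\sum_kw_kT_k$ is $\sum_kw_k-w_l$. Since $V\ge2$, these coefficients all vanish only if $w=0$. So every nontrivial Fourier coefficient of the law of $(T_1,\dots,T_V)$ is zero. □

We will also use the elementary fact that
$$0\le Y\le K\ \text{ and }\ \mathbb EY\ge2y\quad\Longrightarrow\quad\mathbb P(Y\ge y)\ge y/K.\tag{5.4}$$

### 5.2. Proof of Lemma 2.2

Let $\alpha=a/12$, $t=\rho_\alpha(x)$ and $\sigma^2=K_1^2(t/\alpha)^{1/\kappa}$. Then $t=\Delta(\sigma,x)$ by (5.1), and $t\le12\rho_a(x)$ because $\beta/\kappa\le1$. Write
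$$\mathcal E_{jk}=\mathcal E(\hat f_{jk}),\qquad \hat e_{jk}=\frac1m\sum_{i\in J_k}L_{\hat f_{jk}}(Z_i),\qquad \hat e_j=\frac1N\sum_k\hat e_{jk}.$$

Condition on $D_k$, and put $\lambda=1\vee(\alpha\mathcal E_{jk}/t)$. The summands of $\hat e_{jk}$ are then i.i.d. with mean $\mathcal E_{jk}$. Their variance is at most
$$K_1^2\mathcal E_{jk}^{1/\kappa}=\sigma^2(\alpha\mathcal E_{jk}/t)^{1/\kappa}\le\lambda\sigma^2.$$
Moreover $4\lambda t\le4t+a\mathcal E_{jk}/3$. Proposition 5.1, applied with both signs, shows that
$$W_{jk}=\Big(|\hat e_{jk}-\mathcal E_{jk}|-\frac a3\mathcal E_{jk}-4t\Big)_+$$
has expectation at most $4te^{-x}$.

Let $W=N^{-1}\sum_{j,k}W_{jk}$. Then $\mathbb EW\le4pte^{-x}$, and for every $j$,
$$|\hat e_j-\bar{\mathcal E}_j|\le\frac a3\bar{\mathcal E}_j+4t+W.$$
The difference $\mathrm{CV}(j)-\hat e_j$ does not depend on $j$, so $\hat\jmath$ minimizes $\hat e_j$. It follows that
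$$(1-a/3)\,\bar{\mathcal E}_{\hat\jmath}\le(1+a/3)\widehat B+8t+2W.$$
As $a\le1$, this gives $\bar{\mathcal E}_{\hat\jmath}\le(1+a)\widehat B+12t+3W$. The lemma now follows from $t\le12\rho_a(x)$. □

### 5.3. Proof of Theorem 2.3

For amCV, convexity gives $\mathcal E(\bar f_{amCV})\le\bar{\mathcal E}_{\hat\jmath}$.

For mCV, a permutation of the blocks preserves the law of the sample. By exchangeability, it permutes the index $k$ of the $\hat f_{jk}$, and it leaves $\mathrm{CV}(\cdot)$, $\hat\jmath$ and $\widehat B$ unchanged. Therefore
$$\text{the law of }(\mathcal E_{\hat\jmath k},\widehat B)\text{ does not depend on }k.\tag{5.5}$$
In particular, $\mathbb E\,\mathcal E(\bar f_{mCV})=\mathbb E\bar{\mathcal E}_{\hat\jmath}$.

Part 1 follows from Lemma 2.2 with $x=\log(ep)$, since $\mathbb E\widehat B\le B$ and $144(1+1/e)\le200$.

For part 2, take $x=\log(ep/\delta)$. By Markov's inequality, the positive part in Lemma 2.2 exceeds $144\rho_a(x)/e$ with probability at most $\delta$.

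For part 3, take $x=\log(ep/(M\delta))$, and put $S=2\widehat B+144\rho_1(x)$ and $Y=(\bar{\mathcal E}_{\hat\jmath}/S-1)_+$. Lemma 2.2 gives $\mathbb EY\le M\delta/e$. Let $\Phi$ be the proportion of indices $k$ with $\mathcal E_{\hat\jmath k}>2MS$. By (5.5), the probability that (2.5) fails is $\mathbb E\Phi$. Since excess risks are nonnegative,
$$\Phi\le\frac{\bar{\mathcal E}_{\hat\jmath}}{2MS}\,\mathbf 1\Big\{\bar{\mathcal E}_{\hat\jmath}>\frac{2MS}{V}\Big\}.$$
If $M=1/\delta$, this gives $\Phi\le\delta(1+Y)/2$. If $M=V$, it gives $\Phi\le Y/V$. In both cases $\mathbb E\Phi\le\delta$. □

### 5.4. A construction for the lower bounds

Consider the $V$-fold scheme. Let $\pi$ be uniform on $\mathcal Z=\{1,\dots,2m\}\times\mathbb T^p$. Write $Z_i=(G_i,U_i^{1},\dots,U_i^{p})$, and call $G_i$ the *cell* of $i$. Fix $q\in(0,1/2]$, and let $I$ be the arc $(0,q)$. For a data set $D$ and $2\le j\le p$, define
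$$A_j(D)=\Big\{(g,u)\in\mathcal Z:\ u^{j}+\sum_{Z_i\in D:\ G_i=g}U_i^{j}\in I\Big\}.$$
This set does not depend on the order of $D$, and $\pi(A_j(D))=q$ for every $D$. Its cross-validated frequency is
$$F_j=\frac1n\sum_{k=1}^V\sum_{i\in J_k}\mathbf 1\{Z_i\in A_j(D_k)\}.$$
Although $F_j$ averages $n$ terms, it deviates like an average of only $m$.

**Lemma 5.3.** *Let $p\ge2$, $\delta\in(0,1]$ and $x=\log(ep/\delta)\le m$. Put $c_1=e^{-12}/128$ and $c_2=2^{-19}$. In each of the following cases, the stated inequality holds with probability at least $c_1\delta$.*

1. *If $s\in[1,x]$ and $q=se^{-x/s}/(512m)$, then $\max_jF_j-q\ge s/(512m)$.*
2. *If $q=1/2$, then $\max_jF_j-q\ge c_2\sqrt{x/m}$.*

*Proof.* Say that an index is *alone* if no other index of its block has the same cell. Let $n_g$ be the number of indices in cell $g$, and let $v_g\le V$ be the number of those that are alone. We have
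$$\mathbb Ev_g=\frac V2\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac V4,\qquad\mathbb En_g=\frac V2.$$
Call $g$ *good* if $v_g\ge V/8$ and $n_g\le8V$. By (5.4) and Markov's inequality, a cell is good with probability at least $1/8-1/16=1/16$. By (5.4) again, with probability at least $1/32$ there are at least $\nu=\lceil m/16\rceil$ good cells.

Condition on values of $G_1,\dots,G_n$ for which this happens, and select $\nu$ good cells. The variables $F_2,\dots,F_p$ are now independent. It suffices to show that each of them reaches the required level with probability at least $e^{-x-11}$, because
$$\frac1{32}\Big(1-\exp\big(-(p-1)e^{-x-11}\big)\Big)\ge\frac{p\,e^{-x-11}}{128}=c_1\delta.$$

Fix $j$, and put $S_g=\sum_{i\le n:\,G_i=g}U_i^j$. Over the nonempty cells, these sums are independent and uniform. If $i\in J_k$ is alone and has cell $g$, then
$$Z_i\in A_j(D_k)\iff S_g\in I.\tag{5.6}$$

*Case 1.* Let $\ell=\lceil s/32\rceil$, so that $\ell\le\nu$ and $\ell\le s$. Suppose that $S_g\in I$ for $\ell$ of the selected cells. By (5.6), $F_j\ge\ell/(8m)\ge s/(256m)$, and so $F_j-q\ge s/(512m)$. The probability of this event is at least
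$$\binom\nu\ell q^\ell(1-q)^\nu\ge\Big(\frac{\nu q}{\ell}\Big)^\ell e^{-2mq}\ge\exp\Big(-\ell\Big(\frac xs+10\Big)-\frac s{256}\Big),$$
where we used $\nu q/\ell\ge e^{-x/s}/8192$. If $s\le32$, then $\ell=1$ and the bound is at least $e^{-x-11}$. If $s>32$, then $\ell\le s/16$ and the bound is at least $\exp(-11x/16-x/256)\ge e^{-x}$.

*Case 2.* For $i\in J_k$, let $\tau_i=2\cdot\mathbf 1\{Z_i\in A_j(D_k)\}-1$, and put $Y_g=\sum_{i:\,G_i=g}\tau_i$. Then
$$F_j-\frac12=\frac1{2n}\sum_gY_g.$$
The $Y_g$ depend on disjoint sets of variables, so they are independent. They are symmetric, since changing every $U_i^j$ into $-U_i^j$ almost surely changes every $\tau_i$ into $-\tau_i$.

Let $\chi_g=2\cdot\mathbf 1\{S_g\in I\}-1$, and let $i$ have cell $g$. If $i$ is alone, then $\tau_i\chi_g=1$ by (5.6). If not, another index $l$ has the same block and the same cell. The variable $U_l^j$ enters $S_g$ but not $\tau_i$, so $\mathbb E\tau_i\chi_g=0$. Hence
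$$\mathbb E|Y_g|\ge\mathbb EY_g\chi_g=v_g.$$

Call a selected cell *large* if $|Y_g|\ge V/16$. Since $|Y_g|\le8V$ for such a cell, (5.4) shows that it is large with probability at least $1/128$. By (5.4) once more, with probability at least $1/256$ the number $\nu'$ of large cells satisfies $\nu'\ge\nu/256\ge m/4096$.

Condition further on values of the $|Y_g|$ for which this holds. The signs of the nonzero $Y_g$ are independent and uniform. We conclude by grouping, as in [15]. Let $\ell=\lceil x/4096\rceil\le\nu'$, and divide all the cells into $\ell$ groups, each containing at least $\nu'/(2\ell)$ large cells.

The sum $T$ of the $Y_g$ over one group is a Rademacher sum, so $\mathbb ET^4\le3(\mathbb ET^2)^2$. By symmetry and the Paley–Zygmund inequality, $T\ge\frac12(\mathbb ET^2)^{1/2}$ with probability at least $3/32$. Thus, with probability at least $(3/32)^\ell\ge(3/32)e^{-x}$,
$$F_j-\frac12\ge\frac{\ell}{2Vm}\cdot\frac V{32}\sqrt{\frac{\nu'}{2\ell}}\ge c_2\sqrt{\frac xm}.$$
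Since $3/(32\cdot256)\ge e^{-11}$, the proof is complete. □

### 5.5. Proof of Theorem 3.1

We use the space of Section 5.4. Let $\mathcal F$ be the convex set of bounded measurable functions $f$ with $\int f\,d\pi\ge0$, and let $Q(z,f)=f(z)$. Then we may take $f^*=0$, so that $L_f=f$ and $\mathcal E(f)=\int f\,d\pi$.

*Part 1.* Let $t=\rho_a(x)$ and $\sigma^2=K_1^2(t/a)^{1/\kappa}$, so that $t=\Delta(\sigma,x)$. We claim that $q$ and $h>0$ can be chosen so that, whenever $\pi(A)=q$,
$$\operatorname{Var}_\pi(h\mathbf 1_A)\le\sigma^2,\qquad\|h(\mathbf 1_A-q)\|_\psi\le K_0,\tag{5.7}$$
and so that the event
$$\Omega=\Big\{\max_{j\ge2}h(F_j-q)\ge c_2t\Big\}$$
has probability at least $c_1\delta$.

If $t=\sigma\sqrt{x/m}$, take $q=1/2$ and $h=\sigma$. Admissibility gives $\sigma\le K_0\psi^{-1}(1)$, hence (5.7). Case 2 of Lemma 5.3 gives the bound on $\mathbb P(\Omega)$.

Otherwise, $t$ equals the minimum in the definition of $\Delta$ for some $s\in[1,x]$. Take $q=se^{-x/s}/(512m)$ and $h=mt/s$. Since $t$ is at most each entry of that minimum, we have $qh^2\le\sigma^2/512$ and $q\psi(h/K_0)\le1/512$. By convexity of $\psi$,
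$$\int\psi\big(h|\mathbf 1_A-q|/K_0\big)\,d\pi\le q\psi(h/K_0)+\psi(qh/K_0)\le2q\psi(h/K_0)\le1.$$
So (5.7) holds, and case 1 of Lemma 5.3 gives the bound on $\mathbb P(\Omega)$. This proves the claim.

Let $\varepsilon=c_1c_2/4$. Since $\varepsilon^2\sigma^2\le K_1^2(\varepsilon^2t/a)^{1/\kappa}$, every function
$$\mu-\varepsilon h(\mathbf 1_A-q),\qquad\text{with }\pi(A)=q\text{ and }\mu\ge\varepsilon^2t/a,\tag{5.8}$$
satisfies both inequalities of (A$_\psi$). Its excess risk is $\mu$. Nonnegative constants also satisfy both inequalities.

Put $b=\varepsilon^2t/a$ and $\gamma=\varepsilon c_2t/2$, and define
$$\hat f_1\equiv b,\qquad\hat f_j(D)=b+\gamma-\varepsilon h\big(\mathbf 1_{A_j(D)}-q\big)\quad(j\ge2).$$
Then $\widehat B=B=b$. Both procedures have excess risk $b+\gamma\mathbf 1\{\hat\jmath\ge2\}$.

On $\Omega$, some $j\ge2$ has $\mathrm{CV}(j)\le b-\gamma<\mathrm{CV}(1)$, so $\hat\jmath\ge2$. Now $ab=\varepsilon^2t$ and $\gamma\ge c_1\gamma=2\varepsilon^2t$. Hence $\mathcal E(\bar f)\ge(1+a)b+\varepsilon^2t$ on $\Omega$. If $\delta=1$, we also get
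$$\mathbb E\,\mathcal E(\bar f)\ge b+c_1\gamma=(1+a)b+\varepsilon^2t.$$

*Part 2.* Choose $t$, $q$, $h$ and $\Omega$ as above, with $a=1$ and with $M\delta\le1$ in place of $\delta$. Thus $t=\rho_1(x)$ and $\mathbb P(\Omega)\ge c_1M\delta$.

Let $\omega(D)$ be the indicator that $\sum_{Z_i\in D}U_i^1$ lies in the arc $[0,1/M)$. For the given $b$, define $\hat f_1\equiv b$ and
$$\hat f_j(D)=\varepsilon^2t+\frac M3(b+\varepsilon^2t)\,\omega(D)-\varepsilon h\big(\mathbf 1_{A_j(D)}-q\big)\quad(j\ge2).$$
These statistics are exchangeable, and they satisfy (A$_\psi$) by (5.8).

By Lemma 5.2, the $\omega(D_k)$ are independent Bernoulli variables with mean $1/M$. They are independent of $\Omega$, which does not involve the $U_i^1$. By Markov's inequality, the event
$$\Omega'=\Big\{\omega(D_V)=1,\ \sum_{k<V}\omega(D_k)\le\frac{2V}M\Big\}$$
has probability at least $1/(2M)$. Hence $\mathbb P(\Omega\cap\Omega')\ge c_1\delta/2$.

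On $\Omega'$ we have $V^{-1}\sum_k\omega(D_k)\le3/M$, because $M\le V$. So on $\Omega\cap\Omega'$, some $j\ge2$ satisfies
$$\mathrm{CV}(j)\le b+2\varepsilon^2t-\varepsilon c_2t<b.$$
Then $\hat\jmath\ge2$ and $\omega(D_V)=1$, which gives $\mathcal E(\bar f_{mCV})\ge M(b+\varepsilon^2t)/3$.

Both parts hold with $c=\varepsilon^2/3$. □

### 5.6. Proof of Corollary 4.1

We evaluate (2.1) for $\psi=\psi_1$ and $1\le x\le m$. Write $u=x/s\in[1,x]$, $\Lambda=\Lambda(x)$ and $\Lambda_0=e\vee\log(m/x)$. The second entry of the minimum equals
$$\frac{K_0x}{mu}\log\Big(1+\frac mxue^u\Big),\qquad\text{and}\qquad\frac{\Lambda_0}e\le\log\Big(1+\frac mxue^u\Big)\le\Lambda_0+2u.$$

Let $\kappa>1$. This entry is at most $K_0(\Lambda_0+2)x/m\le C_\kappa K_0(x/m)^\beta$, since $\beta<1$. So $\rho_a(x)$ is of order $r_\kappa(x)$.

Let $\kappa=1$. The first entry of the minimum is $K_a'(x/m)e^u/u$. If $u\le\log\Lambda$, it is at most $K_a'r_1(x)$, since $e^u/u$ increases on $[1,\infty)$. If $u>\log\Lambda$, then $\Lambda<e^x$, so $\Lambda=\Lambda_0$. The second entry is then at most $K_0(x/m)(\Lambda/\log\Lambda+2)\le2K_0r_1(x)$. For a lower bound, we take $u=\log\Lambda$. Altogether,
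$$\big(K_a'\wedge(K_0/e)\big)\,r_1(x)\le\rho_a(x)\le(K_a'\vee2K_0)\,r_1(x).$$
Part 1 follows on replacing $K_0$ by $2K_0$.

For part 2, use the construction in part 1 of Theorem 3.1 with the constants $K_0/2$ and $K_1/2$. The corresponding $\rho_a(x)$ tends to zero with $x/m$, so $(a,x)$ is admissible when $x/m$ is small. On every data set, each statistic has an excess risk $\mu\le\rho_a(x)/a$ and satisfies
$$\|L_f\|_{\psi_1}\le\frac{K_0}2+\frac{\mu}{\log2},\qquad\|L_f\|_{L_2}\le\frac{K_1}2\mu^{1/(2\kappa)}+\mu.$$
This implies (A) when $x/m$ is small enough. □

### 5.7. Proof of Theorem 4.2

We use the space of Section 5.4, with $\pi$ as reference measure. Then $f^*\equiv1$ and $L_f=\|f-1\|_{L_2}^2-2(f-1)$. Let
$$\Lambda=\Lambda(x),\qquad s=\frac x{\log\Lambda}\in[1,x],\qquad q=\frac{se^{-x/s}}{512m}=\frac{s}{512m\Lambda}.$$
Since $e^\Lambda\le16m/x$, we have $\Lambda^2q\le qe^\Lambda\le1/32$. Define the densities
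$$\hat f_1\equiv1,\qquad\hat f_j(D)=1+\frac\Lambda2\big(\mathbf 1_{A_j(D)}-q\big)\quad(j\ge2).$$

For $j\ge2$, the excess risk is $\mu=\Lambda^2q(1-q)/4$ and the excess loss is $L=\mu+\Lambda q-\Lambda\mathbf 1_{A_j(D)}$. We have $\|\Lambda\mathbf 1_{A_j(D)}\|_{\psi_1}\le1$ and $\mu+\Lambda q\le\Lambda^2q\le1/32$, so $\|L\|_{\psi_1}\le2$. Also $\|L\|_{L_2}^2=\mu^2+4\mu\le5\mu$. Hence (A) holds with the stated constants.

By case 1 of Lemma 5.3, with probability at least $c_1\delta$, some $j\ge2$ satisfies
$$\mathrm{CV}(j)-\mathrm{CV}(1)=\mu-\Lambda(F_j-q)\le\mu-\Lambda^2q<0.$$
On this event $\hat\jmath\ge2$, and
$$\mathcal E(\bar f_{mCV})=\mu\ge\frac{\Lambda^2q}8=\frac{r_1(x)}{4096}.$$

It remains to show that averaging over the folds does not remove this error. Let $A^*=A_{\hat\jmath}(D^{(n)})$. Each block $J_k$ meets at most $m$ of the $2m$ cells, and $A_{\hat\jmath}(D_k)$ coincides with $A^*$ on the other cells. Therefore $\pi(A_{\hat\jmath}(D_k)\cap A^*)\ge q/2$, and
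$$\big\langle\mathbf 1_{A_{\hat\jmath}(D_k)}-q,\ \mathbf 1_{A^*}-q\big\rangle_{L_2(\pi)}\ge\frac q2-q^2\ge\frac{q(1-q)}3.$$
We average over $k$ and apply the Cauchy–Schwarz inequality, using $\|\mathbf 1_{A^*}-q\|_{L_2}^2=q(1-q)$. This gives $\mathcal E(\bar f_{amCV})\ge\mu/9$. □

## References

[1] Aghbalou, A., Bertail, P., Portier, F. & Sabourin, A. (2022). Cross-validation on extreme regions. arXiv:2202.00488.

[2] Arlot, S. & Celisse, A. (2010). A survey of cross-validation procedures for model selection. *Stat. Surv.* **4**, 40–79.

[3] Blum, A., Kalai, A. & Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. In *Proceedings of COLT 1999*, 203–208.

[4] Du, H., Liu, Z., Li, X. & Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

[5] Dudoit, S. & van der Laan, M. J. (2005). Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. *Stat. Methodol.* **2**, 131–154.

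[6] Feng, J. & Simon, N. (2020). An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. *Statist. Sinica* **30**. arXiv:1903.12297.

[7] Fuk, D. Kh. & Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16**, 643–660.

[8] Kearns, M. & Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.* **11**, 1427–1453.

[9] Koltchinskii, V. (2011). *Oracle inequalities in empirical risk minimization and sparse recovery problems*, vol. 2033 of *Lecture Notes in Mathematics*. Springer.

[10] Kroshnin, A. & Suvorikova, A. (2024). Bernstein-type and Bennett-type inequalities for unbounded matrix martingales. arXiv:2411.07878.

[11] Kwon, J., Lecué, G. & Lerasle, M. (2021). A MOM-based ensemble method for robustness, subsampling and hyperparameter tuning. *Electron. J. Stat.* **15**.

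[12] Lecué, G. & Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.* **6**, 1803–1837.

[13] Maillard, G., Arlot, S. & Lerasle, M. (2021). Aggregated hold-out. *J. Mach. Learn. Res.* **22**. arXiv:1909.04890.

[14] Mitchell, C. & van de Geer, S. (2009). General oracle inequalities for model selection. *Electron. J. Stat.* **3**, 176–204.

[15] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109**, 517–522.

[16] Nachum, I., Urbanke, R. & Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[17] van der Vaart, A. W., Dudoit, S. & van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statist. Decisions* **24**, 351–371.
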